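# STATUS-QUO CHOICE UNDER EUCLIDEAN PERCEPTIONS: NON-SPHERE ORDERS OF HEIGHT THREE AND OF WIDTH THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vega-Redondo showed that imprecise perceptions can rationalize any acyclic pattern of choice over finitely many actions, if the "diversity" between actions may be specified freely. This paper takes diversity to be Euclidean distance in an attribute space of unrestricted dimension, and the utility cost of imprecision to be its $r$-th power. For $r>1$ the characterization survives. For $r\le 1$ strict preference must be transitive, and I construct two transitive patterns that cannot be rationalized. In the first, no chain of improvements contains more than three actions. In the second, no menu has more than three chosen actions. For $r=1$, neither number can be lowered. Equivalently, the least height and the least width of a finite partial order that is not a sphere order both equal three.

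## 1. INTRODUCTION

Vega-Redondo [1992] studies an agent who knows the outcome of her status quo, and who perceives other actions less precisely the more they differ from it. On a finite set of actions, his Theorem 3 says that the resulting behavior is exactly that of an acyclic preference. The proof chooses the diversity between actions pair by pair, so as to fit the data.

In his model, however, actions are points of $\mathbb R^m$, and his Example 1 measures diversity by Euclidean distance. My purpose is to see how far the characterization can be strengthened in this direction. The analyst may assign to the actions any attributes, in any number. Diversity must then be Euclidean distance, and the expected utility lost through imprecision must be a fixed power $r$ of that distance.

When $r>1$, every acyclic pattern can still be explained. When $r\le1$, strict preference must be transitive. The borderline $r=1$ arises, with quadratic utility, when perceived variance is proportional to distance, as under the Brownian beliefs of Callander [2011]. The preferences that can then be explained are the *sphere orders*: the inclusion orders of Euclidean balls or, equivalently, the causal orders of finite sets in Minkowski spaces of any dimension.

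The main results show how simple a transitive pattern can be without being a sphere order. Its *height* is the largest number of actions in a chain of improvements. Its *width* is the largest number of actions chosen from one menu. Every pattern of height at most two, or of width at most two, is a sphere order. Theorem 1 gives a counterexample of height three, and Theorem 2 gives one of width three.

These results relate to two strands of literature. Choice with thresholds that depend on the pair compared is surveyed by Aleskerov, Bouyssou & Monjardet [2007]. In order theory, Brightwell & Winkler [1989] conjectured that some finite order is not a sphere order. Felsner, Fishburn & Trotter [1999] proved this by Ramsey theory, for the product of three sufficiently long chains. Meyer [2026] recently gave the first explicit example, the lattice of subsets of a six-element set, which has height 7 and width 20. To my knowledge, the least possible height and width were not known. Since an order of width three has order dimension at most three, Theorem 2 also strengthens the theorem of Felsner, Fishburn and Trotter. I do not improve on the size of Meyer's example.

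Section 2 recalls the model. Section 3 introduces Euclidean perceptions and collects the elementary positive results. Section 4 presents the two constructions. The proofs are in the Appendix.

## 2. A REVIEW OF THE MODEL

Let $\mathbb X$ be a finite set of actions and $\psi:\mathbb X\to[0,1]$ the outcome function. Utility $V:[0,1]\to\mathbb R$ is continuous, increasing and strictly concave. Diversity $d(x,y)$ is symmetric and nonnegative, and vanishes exactly when $x=y$.

From the status quo $x$, the outcome of $y$ is perceived as a distribution $F(y,d(x,y))$. The distribution $F(y,0)$ is concentrated at $\psi(y)$. As $d$ grows, $F(y,d)$ becomes strictly worse in the sense of second-order stochastic dominance.

A *pattern of behavior* $\eta$ selects a subset $\eta(\Gamma)$ of each nonempty menu $\Gamma\subseteq\mathbb X$.

**Definition 1:** *A pattern is **q-rational** if there are $V,\psi,d,F$ as above such that, for every $\Gamma$,*

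$$\eta(\Gamma)=\Big\{x\in\Gamma:\ V(\psi(x))\ge\int V\,dF(y,d(x,y))\ \text{ for all }y\in\Gamma\Big\}.\tag{1}$$

Say that a strict relation $\prec$ *generates* $\eta$ if $\eta(\Gamma)$ always consists of those $x\in\Gamma$ for which no $y\in\Gamma$ satisfies $x\prec y$. The two-element menus reveal this relation. Vega-Redondo's theorem states that a pattern is q-rational if and only if an acyclic relation generates it.

## 3. EUCLIDEAN PERCEPTIONS

**Definition 2:** *Let $r>0$. A pattern is **$r$-Euclidean** if it satisfies (1) with $d(x,y)=|\phi(x)-\phi(y)|$, for some $m$ and some injective $\phi:\mathbb X\to\mathbb R^m$, and with*

$$V(\psi(y))-\int V\,dF(y,d(x,y))=d(x,y)^r\quad\text{for all }x,y.\tag{2}$$

Writing $u=V\circ\psi$, such a pattern is generated by

$$x\prec y\iff u(y)-u(x)>|\phi(y)-\phi(x)|^r.\tag{3}$$

Conversely, any relation of the form (3), with $\phi$ injective, generates an $r$-Euclidean pattern. To see this, take $V(\omega)=2\omega-\omega^2$. Rescale $u$ and $\phi$, and translate $u$, so that all distances are small and $\psi=V^{-1}\circ u$ is close to $1/2$. Let $F(y,d)$ give equal probability to $\psi(y)\pm s(d)$, where $s$ is strictly increasing, bounded by $1/4$, and equal to $d^{r/2}$ up to the largest distance that occurs. Then (2) holds.

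A *sphere order* is a relation satisfying (3) with $r=1$. After a constant is added to $u$, (3) then says that the ball with center $\phi(x)$ and radius $u(x)$ lies in the interior of the ball assigned to $y$.

The next two propositions follow from standard facts and serve as benchmarks.

**Proposition 1:** *(i) If $r>1$, a pattern is $r$-Euclidean if and only if an acyclic relation generates it. (ii) If $r\le1$, every $r$-Euclidean pattern is generated by a sphere order, and hence by a transitive relation.*

**Proposition 2:** *Let $\prec$ be a strict partial order on $\mathbb X$. (i) It satisfies (3) with $r=1$ if the Euclidean norm is replaced by the maximum norm. (ii) If its height or its width is at most two, it is a sphere order.*

**Proofs:** See the Appendix.

Thus, if $r=1$ and any norm is allowed, transitivity is the only restriction on the generating relation. The further restrictions found below come from Euclidean geometry.

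## 4. TWO PATTERNS THAT CANNOT BE RATIONALIZED

For the first construction, take a projective plane of order $k$. It has $n=k^2+k+1$ points and as many lines. A *flag* is a pair $(p,\ell)$ consisting of a point and a line through it. The order $H_k$ has the points at the bottom, the flags in the middle and the lines at the top. For a point $a$ and a line $c$, put

$$a\prec(p,\ell)\iff a\in\ell\setminus\{p\},\qquad (p,\ell)\prec c\iff p\in c\ne\ell,\qquad a\prec c\iff a\notin c.$$

This relation is transitive because two lines meet only once.

**Theorem 1:** *For every projective plane of order $k\ge32$, the height-three order $H_k$ is not a sphere order. Hence the pattern it generates is not $r$-Euclidean for any $r\le1$.*

**Proof:** See the Appendix.

For the second construction, let $W_n$ be the set $\{-3,\dots,3\}\times\{1,\dots,n\}$, ordered by

$$(a,i)\preceq(a',i')\iff\big(a\le a'\text{ and }i\le i'\big)\ \text{ or }\ a'\ge a+3.\tag{4}$$

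The elements with a given value of $a$ modulo 3 form a chain. So the width is at most three.

**Theorem 2:** *For all sufficiently large $n$, the width-three order $W_n$ is not a sphere order. Hence the pattern it generates is not $r$-Euclidean for any $r\le1$.*

**Proof:** See the Appendix.

The two theorems have a common explanation. Each order forces many comparisons in (3) to be close to ties. A chain of near-ties whose ends are also nearly tied must be almost straight. The combinatorics then pushes the whole representation towards a degenerate one, for instance one lying on a single line.

This is no contradiction by itself, since a representation may well be nearly degenerate, with different features appearing at very different scales. Lemma 1 of the Appendix removes the difficulty. It puts every representation in a *balanced* position, from which such a collapse is impossible.

**Remark 1: Sharpness and size**

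By Proposition 2, both theorems are best possible for $r=1$. By Proposition 1, neither extends to any $r>1$. The order $H_{32}$ has 36,995 elements. Theorem 2 is proved by compactness, and I obtain no numerical value of $n$.

**Remark 2: Sources of the method**

The lifting of spheres to null vectors belongs to Lie sphere geometry. The cylinder used for Theorem 2 is the usual conformal completion of Minkowski space. Balancing by norm minimization follows an idea of Kempf & Ness [1979]. Combining a normalization with a spectral bound, as in Theorem 1, is the strategy of Forster [2002] for sign-rank. Limit arguments were applied to infinite containment orders by Hurlbert [1988] and Fon-Der-Flaass [1993].

## APPENDIX

### Proof of Proposition 1:

I use a theorem of Schoenberg [1937]: if $0<h<1$, the $h$-th powers of the distances among finitely many distinct Euclidean points are the distances among some affinely independent points. The edge lengths of a nondegenerate simplex can be perturbed independently, since its Gram matrix stays positive definite.

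For (i), acyclicity is clearly necessary. Given an acyclic $\prec$, choose an injective $u$ that increases along it. Realize the distances $|u(x)-u(y)|^{1/r}$ by a simplex, and slightly shorten the edges joining related actions. This gives (3).

For (ii), Schoenberg's theorem shows that $|\phi(x)-\phi(y)|^r$ is itself a Euclidean distance. Transitivity follows from the triangle inequality. ∎

### Proof of Proposition 2:

Linear extensions provide injective functions $f_1,\dots,f_j$, with $j\ge2$, such that $x\prec y$ exactly when $f_i(x)<f_i(y)$ for all $i$. For (i), take $u=\sum f_i$ and $\phi_i=u-f_i$.

Order dimension never exceeds width (Dilworth [1950], Hiraguchi [1955]). So if the width is at most two, we may take $j=2$. Put $u=f_1+f_2$ and $\phi=f_1-f_2$, first rescaling $f_2$ to make $\phi$ injective.

If the height is at most two, let $u=0$ on the minimal elements and $u=1$ elsewhere. Start from a regular simplex with unit edges, and slightly shorten those joining related actions. ∎

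### A balancing lemma

Identify each element of a sphere order with $(u,\phi)\in\mathbb R^{1+m}$. Write $x\cdot x'=uu'-\langle\phi,\phi'\rangle$ and $Q(x)=x\cdot x$. Call $(u,\phi)$ a *future* vector if $u>|\phi|$. Thus $x\prec y$ means that $y-x$ is a future vector.

On $Z=\mathbb R\times\mathbb R^{1+m}\times\mathbb R$, consider the form

$$B\big((s,x,t),(s',x',t')\big)=st'+s't-2\,x\cdot x'.$$

It is nondegenerate and has exactly two negative directions. The lifts $\hat x=(1,x,Q(x))$ satisfy $B(\hat x,\hat y)=Q(x-y)$. In particular, they are null.

A *splitting* is a $B$-orthogonal decomposition $Z=Z_-\oplus Z_+$ into a negative definite plane and a positive definite subspace. Give these the inner products $-B$ and $B$, respectively. Each $\hat x$ then has a unique positive multiple $X_x=\gamma_x\hat x=(\kappa_x,\nu_x)$ whose two components are unit vectors, and

$$M_{xy}:=B(X_x,X_y)=\langle\nu_x,\nu_y\rangle-\langle\kappa_x,\kappa_y\rangle=\gamma_x\gamma_yQ(x-y).\tag{5}$$

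**Lemma 1:** *Let $Y$ be a set of at least three elements of a finite sphere order. There are a representation, with $Q(x-y)<0$ for all incomparable $x,y$, and a splitting such that*

$$\sum_{x\in Y}\kappa_x\otimes\nu_x=0.\tag{6}$$

**Proof:** Dilate $\phi$ slightly, so that $Q<0$ on incomparable pairs. Small perturbations now preserve the order. Enlarge $m$ so that $m\ge|Y|$. The determinant of $(Q(x-y))_{x,y\in Y}$ is a polynomial in the coordinates, and it is nonzero at a regular simplex with constant $u$. After a perturbation, we may therefore assume it is nonzero.

For positive weights $\gamma$ with product one, let $M=(\gamma_x\gamma_yQ(x-y))_{x,y\in Y}$. Let $M=M_+-M_-$ be its spectral decomposition into positive and negative parts, and let $|M|=M_++M_-$.

Choose $\gamma$ to minimize $\operatorname{tr}|M|$. A minimum exists. Indeed, a bound on $\operatorname{tr}|M|$ bounds every product $\gamma_x\gamma_y$ with $x\ne y$. The identity $\prod_{y\neq x}\gamma_x\gamma_y=\gamma_x^{|Y|-2}$ then bounds each weight above, and hence also away from zero.

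At a nonsingular $M$, the differential of $\operatorname{tr}|M|$ is $\operatorname{tr}(\operatorname{sgn}(M)\,dM)$. Its derivative with respect to $\log\gamma_x$ is therefore $2|M|_{xx}$. At the minimum, $|M|$ has constant diagonal. Since $M$ has zero diagonal, a common rescaling of the weights gives both $M_+$ and $M_-$ unit diagonal.

Define $G:\mathbb R^Y\to Z$ by $Ge_x=\gamma_x\hat x$, and let $P_\pm$ be the spectral projections of $M$. The ranges of $GP_-$ and $GP_+$ are $B$-orthogonal, and are negative and positive definite respectively. Extend them to a splitting. Then $\kappa_x=GP_-e_x$ and $\nu_x=GP_+e_x$ are unit vectors, and (6) follows from $P_-P_+=0$. ∎

### Proof of Theorem 1:

Suppose that $H_k$ is a sphere order. Apply Lemma 1 with $Y=A\cup C$, where $A$ is the set of points and $C$ the set of lines. Then $M\le0$ on $A\times A$, on $C\times C$ and on incident point-line pairs, while $M>0$ on non-incident pairs. Put

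$$\alpha=-\frac1{n^2}\sum_{A\times A}M_{aa'},\qquad\beta=-\frac1{n^2}\sum_{C\times C}M_{cc'},\qquad\varepsilon=\frac1{n^2}\sum_{A\times C}|M_{ac}|.$$

*Step 1: balance.* By (5) and (6), for each $a\in A$,

$$-\sum_{y\in Y}M_{ay}\langle\kappa_a,\kappa_y\rangle=\sum_{y\in Y}\langle\kappa_a,\kappa_y\rangle^2.$$

Let $S_A$ and $S_C$ be the averages of $\kappa\kappa^{\mathsf T}$ over $A$ and $C$. They are positive semidefinite $2\times2$ matrices of trace one. Let $s$ be the smaller eigenvalue of $S_A$. Summing over $a$ and dividing by $n^2$ gives

$$\alpha+\varepsilon\ \ge\ \operatorname{tr}S_A^2+\operatorname{tr}S_AS_C\ \ge\ s^2+(1-s)^2+s\ \ge\ 7/8.$$

The same argument applies to $\beta$, so

$$\alpha,\beta\ge7/8-\varepsilon.\tag{7}$$

*Step 2: the incident pairs.* The incidence matrix $N$ has row and column sums $k+1$ and satisfies $NN^{\mathsf T}=kI+J$, where $J$ is the all-ones matrix. Put $\rho=(k+1)/n\le1/2$. Then $\rho J-N$ has operator norm $\sqrt k$ and zero row and column sums. Each of its entries has the sign of $M_{ac}$ and absolute value at least $\rho$.

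Use the Euclidean norm $\|(\kappa,\nu)\|^2=|\kappa|^2+|\nu|^2$. The mean $\bar X$ of the $X_a$ satisfies $\|\bar X\|^2\ge-B(\bar X,\bar X)=\alpha$. Hence $\sum_a\|X_a-\bar X\|^2\le n(2-\alpha)$, and similarly for $C$. Centering both families, we obtain

$$\rho n^2\varepsilon\le\sum_{a,c}(\rho-N_{ac})B(X_a,X_c)\le n\sqrt k\sqrt{(2-\alpha)(2-\beta)}.$$

By (7), $\varepsilon\le\frac{\sqrt k}{k+1}\left(\frac98+\varepsilon\right)$. For $k\ge32$ this yields

$$\varepsilon<0.233.\tag{8}$$

*Step 3: the flags.* Fix a flag $b$. Let $U_b$ be the mean of $X_a$ over the $k$ points below it, and $U'_b$ the mean of $X_c$ over the $k$ lines above it. Put $\alpha_b=-B(U_b,U_b)$ and $\beta_b=-B(U_b',U_b')$. Both are nonnegative by the signs of $M$. Both are at most one, because a mean of the $\kappa$'s has length at most one.

The vectors $b-a$ and $c-b$ are future vectors. So are

$$v=\frac1k\sum_{a\prec b}\gamma_a(b-a),\qquad v'=\frac1k\sum_{c\succ b}\gamma_c(c-b).$$

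Expanding $Q$ and dropping terms of known sign gives

$$Q(c-a)\ge2(b-a)\cdot(c-b),\qquad -Q(a-a')\le2(b-a)\cdot(b-a'),$$

and likewise for two lines. Therefore $B(U_b,U_b')\ge2\,v\cdot v'$, $\alpha_b\le2Q(v)$ and $\beta_b\le2Q(v')$. The reverse Cauchy–Schwarz inequality for future vectors now gives

$$B(U_b,U'_b)\ge\sqrt{\alpha_b\beta_b}\ge\alpha_b+\beta_b-1.\tag{9}$$

Average (9) over the $n(k+1)$ flags. Each non-incident pair $(a,c)$ has $k+1$ flags between its members, so the left side averages to at most $n\varepsilon/k^2$. Two distinct points lie below $k-1$ common flags, so $\alpha_b$ averages to

$$\frac{n(k-1)}{k^2(k+1)}\,\alpha\ge\Big(1-\frac1k\Big)\alpha,$$

and similarly for $\beta_b$. Using (7),

$$\frac n{k^2}\,\varepsilon\ \ge\ 2\Big(1-\frac1k\Big)\Big(\frac78-\varepsilon\Big)-1.$$

For $k\ge32$, (8) makes the left side less than $0.241$ and the right side greater than $0.243$. This is a contradiction. ∎

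### Proof of Theorem 2:

The proof takes a limit of balanced representations. It then shows that the limit is too degenerate to be balanced.

*Step 1: the cylinder.* Consider points $x=(\theta,\nu)$, where $\theta$ is real and $\nu$ is a unit vector of a Hilbert space. Put $\kappa=(\cos\theta,\sin\theta)$, let $\angle$ denote angular distance, and define

$$B(x,x')=\langle\nu,\nu'\rangle-\cos(\theta-\theta'),\qquad\sigma x=(\theta+\pi,-\nu).$$

I use four relations:

- $x\le x'$ if $\theta'-\theta\ge\angle(\nu,\nu')$. This is a partial order preserved by $\sigma$. Its intervals are written $[x,x']$.
- $x\to x'$ if $\theta'-\theta=\angle(\nu,\nu')$. Equivalently, $x\le x'\le\sigma x$.
- $x\perp x'$ (*orthogonal*) if $B(x,x')=0$.
- $x\sim x'$ (*equivalent*) if $x'=\sigma^jx$ for some integer $j$.

Orthogonality depends only on equivalence classes, and $x\to x'$ implies $x\perp x'$. Incomparable points have $B<0$.

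A *light line* is a curve $\theta\mapsto(\theta,\,e\cos\theta+e'\sin\theta)$, with $e,e'$ orthonormal. It is a $\sigma$-invariant chain of pairwise orthogonal points. We need three facts about light lines.

**(G1)** Two inequivalent orthogonal points lie on a unique light line, which consists of all points orthogonal to both. Indeed, a subspace of vectors $(\kappa,\nu)$ on which $B$ vanishes projects injectively to the $\kappa$-plane. If it is two-dimensional, it is the graph of an isometry. In particular, if $x\not\perp x'$, then two points orthogonal to each other and to both $x$ and $x'$ are equivalent.

**(G2)** If $x\to z$, then $x\to y\to z$ for all $y\in[x,z]$. Unless $z=\sigma x$, this interval is a segment of a light line. This is the equality case of the spherical triangle inequality.

**(G3)** Along a light line not containing $w$, the function $B(\cdot,w)$ is a nonzero combination of $\cos\theta$ and $\sin\theta$. Its zeros therefore form one equivalence class.

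Now fix $o=(0,\nu_0)$ and let

$$D=[\sigma^{-1}o,\sigma o]=\{x:\ |\theta|\le\angle(\nu,\nu_0)\}.$$

A point of $D$ is *inner* if this inequality is strict. The remaining points form $D^-=[\sigma^{-1}o,o]$ and $D^+=[o,\sigma o]$. The function $B(\cdot,o)$ is negative at inner points and zero on $D^\pm$. Three more facts follow.

**(G4)** A light line through an inner point meets $D$ in a segment with ends $p\in D^-$ and $\sigma p\in D^+$, where $p\not\sim o$. All other points of the segment are inner. This follows from (G3), since $D$ is an order interval. Also, $\sigma x\notin D$ when $x$ is inner.

**(G5)** Every point of $D$ above a point $b\in D^+$ is in $D^+$. If $b\ne o$, it lies on any light line through $o$ and $b$, by (G2) applied to $[b,\sigma o]$. The dual statement holds for $D^-$.

**(G6)** If $p,\sigma p\in D$, every $x\in D$ with $x\le p$ or $x\ge\sigma p$ is orthogonal to $p$. This holds because $y\le\sigma o\le\sigma^2y'$ for all $y,y'\in D$.

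*Step 2: passage to the limit.* Since $W_n\subset W_{n+1}$, failure of the theorem would make every $W_n$ a sphere order. Suppose so, and apply Lemma 1 with $Y=\{-1,0,1\}\times\{1,\dots,n\}$.

The null vector $O=(0,0,-1)\in Z$ satisfies $B(\hat x,O)=-1$ for every $x\in\mathbb R^{1+m}$. Choose coordinates in $Z_-$ so that $O$ is a positive multiple of $((1,0),\nu_0)$. Then $\kappa_x=(\cos\theta_x,\sin\theta_x)$, where $\theta_x$ is continuous in $x$ and $|\theta_x|<\angle(\nu_x,\nu_0)$. So each $x$ is mapped to a point of $D$.

A spherical triangle has perimeter at most $2\pi$, whence $|\theta_x-\theta_y|+\angle(\nu_x,\nu_y)<2\pi$. By (5), $Q(x-y)$ has the sign of $|\theta_x-\theta_y|-\angle(\nu_x,\nu_y)$. The pairs for which $y-x$ is a future vector form a connected set. After reversing the sign of $\theta$ if necessary, we conclude that

- $x\prec y$ in $W_n$ implies $x\le y$ in the cylinder;
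- incomparability in $W_n$ implies $y\le\sigma x$.

Take limits along a free ultrafilter, in the ultraproduct of the Hilbert spaces $Z_+$. Let $o$ and $D$ now refer to the limit. For $s\in(0,1)$, let $x_a(s)=(\theta_a(s),\nu_a(s))\in D$ be the limit of the points representing $(a,\lceil ns\rceil)$.

For each $n$, and in the limit, $\theta_a$ is nondecreasing with values in $[-\pi,\pi]$, and $\nu_a$ moves no further than $\theta_a$ does. Thus $\kappa_a\otimes\nu_a$ has total variation at most $4\pi$. Its Riemann sums approximate its integral uniformly in $n$, so (6) gives

$$\int_0^1\sum_{a=-1}^1\kappa_a(s)\otimes\nu_a(s)\,ds=0.\tag{10}$$

Discard the countably many $s$ at which some $\theta_a$ is discontinuous. For each remaining $s$, call $x=(x_{-3}(s),\dots,x_3(s))$ a *row*, and call $x_{-1},x_0,x_1$ its *middle points*. Rows are ordered by $s$, and "earlier" and "later" include equality. Whenever the indices are in range,

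$$x_a\to x_{a+1},\qquad x_a\to x_{a+2},\tag{11}$$

$$x_a\le y_a\quad\text{and}\quad y_a\le x_{a+3}\qquad\text{if $x$ is earlier than $y$.}\tag{12}$$

Here (12) and $x_a\le x_{a+1}$ come directly from (4). For $s'>s$, incomparability in (4) gives $x_{a+2}(s)\le\sigma x_a(s')$. Letting $s'\downarrow s$ proves (11).

These conditions are unchanged if we reverse $\theta$, the index $a$ and the order of the rows simultaneously. I refer to this as *symmetry*.

*Step 3: the limit is degenerate.*

**Lemma 2:** *For any linearly ordered family of rows in $D$ satisfying (11) and (12), one of the following holds.*

*(A) Some light line contains at least two of the three middle points of every row, counted by index.*

*(B) Some point is orthogonal to all middle points of all rows.*

**Proof:** By (11), (G1) and (G4), for $|a|\le1$,

$$x_a\text{ inner and }x_{a+1}\text{ not inner}\ \Longrightarrow\ x_{a+1}=x_{a+2}\in D^+\setminus\{o,\sigma o\}.\tag{13}$$

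The symmetric statement also holds. Say that $x$ *crosses at* $a\in\{-1,0,1\}$ if, for some $p$,

$$x_{a-2}=x_{a-1}=p,\qquad x_{a+1}=x_{a+2}=\sigma p.$$

By (G1), (G4) and (13), this happens whenever $x_a$ is inner and neither of its neighbors is. I first dispose of three special cases.

**Case 1: some row crosses at $a$.** By (12) and (G6), every row $t$ has $t_{a\pm1}$ and $t_{a\pm2}$ orthogonal to $p$. If also $t_a\perp p$ for all $t$, then (B) holds.

Otherwise take $t$ with $t_a\not\perp p$. By (G1), $t_{a-2}\sim t_{a-1}\sim t_{a+1}\sim t_{a+2}$, and $t_a$ is not in this class. By (11), $t$ also crosses at $a$, with $p'=t_{a-1}$ in place of $p$. We have $p'\perp p$, and $p'\not\sim p$ because $p'\perp t_a$. In every row, the entries with indices $a\pm1$ and $a\pm2$ are then orthogonal to both $p$ and $p'$. They lie on the light line through these two points, which gives (A).

**Case 2: no row crosses, but some row $y$ has $y_0$ inner, $y_{-2}=p$ and $y_2=\sigma p$.** If $y_1$ is inner, put $a=0$. Otherwise $y_1=\sigma p$, and $y_{-1}$ is inner because $y$ does not cross; put $a=-1$. In either event, $y_a$ is inner and $y_{a+2}=y_{a+3}=\sigma p$.

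Let $t$ be later than $y$. By (12), $t_{-1}\in[p,\sigma p]$, so $t_{-1}\perp p$. Also $y_a\le t_a\le\sigma p\le t_{a+2}$. Thus $t_a$ either equals $\sigma p$ or is inner. If it is inner, then $t_{a+2}\ne\sigma t_a$, and (G2) puts $t_a,t_{a+1},t_{a+2}$ and $\sigma p$ on one light line. Either way, all middle points of $t$ are orthogonal to $p$. Symmetry covers the earlier rows, so (B) holds.

**Case 3: no middle point is inner.** Then (B) holds with the point $o$.

Assume from now on that none of these cases occurs. I claim that

$$x_1\perp y_{-1}\qquad\text{whenever $x$ is earlier than $y$.}\tag{14}$$

Suppose not, and write $z=x_1$ and $w=y_{-1}$. Since $w\le x_2\le\sigma z$ and $z\le y_1\le\sigma w$, comparability of $z$ and $w$ would imply orthogonality. So they are incomparable.

*Suppose first that neither is inner.* They lie in the same one of $D^\pm$, by symmetry in $D^+$. Neither is $o$ or $\sigma o$, and they lie on different light lines through $o$. By (G5), two points of $D^+\setminus\{o,\sigma o\}$, one on each of these lines, have $\sigma o$ as their only common upper bound in $D$. Their only common lower bound in $D^+$ is $o$.

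In particular $x_2=\sigma o$, so $x_0\ge o$ by (11). Take a row $t$ with an inner middle point. It is earlier than $y$, and hence $t_2\ge w$. There are three possibilities.

- The point $t_1$ is inner. Then $t$ is earlier than $x$. By (13), $t_2=t_3\ne\sigma o$, and this point is on the line of $w$. Since $o\le x_0\le z$ and $x_0\le t_3$, we get $x_0=o$. Hence $t_0\le o$, and $t$ crosses at $1$.
- The point $t_0$ is inner and $t_1$ is not. Again $t$ is earlier than $x$. Then (13) gives $z\ge t_1=t_2\ge w$.
- Among the middle points, only $t_{-1}$ is inner. By (13), $t_0=t_1\in D^+\setminus\{o,\sigma o\}$. This point is comparable with $z$, so it is on the line of $z$. Since $y_0\ge t_0$ and $y_0\ge w$, we get $y_0=\sigma o$, and hence $y_{-2}\ge o$. But $y_{-2}$ is below both $z$ and $w$, so $y_{-2}=o$. Hence $t_{-2}\le o$, and $t$ crosses at $-1$.

Each possibility is a contradiction.

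*Suppose next that $z$ or $w$ is inner.* Since $x_0\le y_0$, we cannot have both $x_0=z$ and $y_0=w$. By symmetry, assume $x_0\ne z$. Also $x_2\ne z$, because $x_2\ge w$. Thus $x_0<z<x_2\le\sigma x_0$, and $x_0,z$ determine a light line $\Lambda$. It contains $x_{-1}$ and $x_2$, but not $w$.

We have $x_{-1}\le w\le x_2$. Let $p$ be the last point of $\Lambda$ below $w$. By (G3), the first point of $\Lambda$ above $w$ is $\sigma p$, and $p$ is the only point of $\Lambda$ with $p\to w$. Therefore

$$x_{-1}\le p<z<\sigma p\le x_2.$$

Again there are three possibilities.

- The point $z$ is inner. By (G4), $x_{-1}=p$ and $x_2=\sigma p$. If $x_0=p$, then $x$ crosses at $1$. Otherwise $x_0$ is inner and $x_{-2}=p$, which is Case 2.
- The point $w$ is inner and $y_0$ is not. By (13), $y_0=y_1$, so $[y_{-2},y_0]$ contains the incomparable points $z$ and $w$. By (G2), $y_0=\sigma y_{-2}$. Hence $y_{-2}$ is not inner, and $y$ crosses at $-1$.
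- The points $w$ and $y_0$ are inner, and $z$ is not. Since $z$ is not an end of $\Lambda\cap D$, (G4) shows that $\Lambda$ has no inner point. So $o\in\Lambda$, by (G1). From $x_0\le y_0$ and $w\le\sigma p$ we get $x_0\in D^-\setminus\{o\}$ and $\sigma p\in D^+\setminus\{o\}$. As $y_{-3}\le x_0$ and $y_2\ge\sigma p$, (G5) puts $y_{-3}$ and $y_2$ on $\Lambda$. Since $y_{-3}\to w$, we have $y_{-3}=p$. Then $y_{-2}\in[p,z]\subset\Lambda$, so likewise $y_{-2}=p$. Finally, $p\to y_0\to y_2$ and $y_0\notin\Lambda$, so (G3) gives $y_2=\sigma p$. This is Case 2.

All of these were excluded, so (14) is proved. It remains to deduce (A) or (B) from it.

Suppose that some row has $x_1=\sigma x_{-1}$, and put $p=x_{-1}$. By (14), (12) and (G6), every row $t$ has $t_{\pm1}\perp p$. If (B) fails, some $t$ has $t_0\not\perp p$. Then (G1) and (11) give $t_1=\sigma t_{-1}$, and $p'=t_{-1}$ is not equivalent to $p$. The same reasoning makes the entries of index $\pm1$ of every row orthogonal to $p'$. They therefore lie on the light line through $p$ and $p'$, and (A) holds.

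Suppose instead that no row has $x_1=\sigma x_{-1}$. Let $x$ be earlier than $y$. By (14), $y_{-1}$ is comparable with $x_1$, so it lies in $[x_{-1},x_1]$ or in $[x_0,x_2]$. In both cases (G2) gives $y_{-1}\perp x_0$. Using symmetry, we obtain:

$$x_1\text{ and }y_{-1}\text{ are orthogonal to each other and to both }x_0\text{ and }y_0.\tag{15}$$

If $x_0\not\perp y_0$ for some such pair, (G1) gives $x_1\sim y_{-1}=:p$. By (15) and (G1), a row $t$ earlier than $x$ has $t_1\sim p$, and a row later than $y$ has $t_{-1}\sim p$. The middle points of these rows are thus orthogonal to $p$. For rows between $x$ and $y$, the same conclusion follows directly from (15). So (B) holds.

Otherwise the points $x_0$ are pairwise orthogonal. If they are all equivalent, (B) holds. If not, they lie on a unique light line. Given a row $t$, choose a row $x$ with $x_0\not\sim t_0$. By (15), this line contains $t_1$ if $t$ is earlier than $x$, and $t_{-1}$ if $t$ is later. It also contains $t_0$, so (A) holds. This proves Lemma 2.

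*Step 4: the contradiction.* Suppose that (A) holds. The light line has the form $\nu=T\kappa$ for a linear isometry $T$. In every row, $\sum_{a=-1}^1\langle T\kappa_a,\nu_a\rangle\ge1+1-1=1$. This contradicts (10).

Suppose that (B) holds, with a point whose components are $(\kappa^*,\nu^*)$. Then $\langle\kappa,\kappa^*\rangle=\langle\nu,\nu^*\rangle$ at every middle point. By (10), in almost every row all three middle points satisfy $\langle\kappa,\kappa^*\rangle=0$. Their $\kappa$'s therefore agree up to sign. Among such points, orthogonality implies equivalence. In particular, the middle points of each such row are equivalent.

Take two such rows, with $x$ earlier than $y$. By (11), $x_1$ is $x_0$ or $\sigma x_0$. In the first case, $x_0\le y_0\le x_3\le\sigma x_1=\sigma x_0$, so $x_0\perp y_0$. In the second, $y_1\ge\sigma x_0$, so $x_0\perp y_1$ by (G6). Either way, the middle points of the two rows are equivalent.

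Hence $\kappa\otimes\nu$ is almost everywhere one and the same nonzero tensor. This again contradicts (10), and the proof is complete. ∎
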